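# EXACT AND NEARLY TIGHT LOWER BOUNDS FOR LINEAR FORMULATIONS OF MONOTONE INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ monotone inequalities, with two variables per inequality, on at most $m$ integer variables that lie between $0$ and $U$. The minimum cut algorithm of Hochbaum and Naor yields a linear formulation of the integer hull with $O(mU)$ inequalities. It is shown, without complexity assumptions, that little can be saved. For every large $N$ there is a monotone system with $O(\log^{12}N)$ variables and inequalities, and with $N$ integer solutions, whose integer hull has extension complexity exactly $N$. This also answers a question of Kwan, Sauermann, and Zhao on general polytopes. For fixed $\varepsilon>0$, large $U$, and $m\ge U^\varepsilon$, some systems need $\Omega(mU/\log U)$ inequalities. A matching upper bound is proved for systems whose solutions are totally ordered. Finally, a system of polylogarithmic size with coefficients $1$ and $2$ can already require $U$ inequalities.

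**Key words.** integer programming, monotone inequalities, extended formulations

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C10, 90C27

## 1. Introduction.

This paper concerns the size of linear programs that express integer programs with two variables per inequality. An inequality $ax_i-bx_j\le c$ is *monotone* if $a,b>0$. The integer solutions of a monotone system form a distributive lattice (Veinott [15]), and deciding whether a solution exists is NP-complete (Lagarias [9]). Hochbaum and Naor [6] showed that bounded monotone systems can nevertheless be optimized in pseudo-polynomial time. They represent the solutions as the closed sets of a directed graph and apply Picard's reduction [12] to minimum cut. For $m$ inequalities and variables between $0$ and $U$, the graph has size $O(mU)$.

This graph does not depend on the objective function. It therefore gives a *formulation* of the integer hull, that is, a linear program with auxiliary variables that projects onto the convex hull of the integer solutions. The least number of inequalities in a formulation is the *extension complexity* of the hull. We ask how much smaller than $mU$ it can be made. A lower bound applies, in particular, to every other graph whose closed sets are mapped affinely onto the solutions. It does not bound the running time of arbitrary algorithms.

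The study of formulation size goes back to Yannakakis [16]. Fiorini et al. [5] proved an exponential lower bound for the correlation polytope and a superpolynomial one for stable set polytopes. Recently, Pelleriti and Pokutta [11] made the latter exponential in the dimension. Stable sets are defined by two variables per inequality, but the inequalities are not monotone. A monotone system in $0/1$ variables always has a formulation of linear size, so any difficulty has to come from the range $U$.

The closest earlier work compares extension complexity with the number of vertices. A polytope with $N$ vertices has a trivial formulation of size $N$. The bound of Kaibel and Weltge [7] for the correlation polytope is $N^{\log_2(3/2)}$, in dimension $O(\log^2N)$. Kwan, Sauermann, and Zhao [8] obtained $N^{1-o(1)}$ in dimension $N^{o(1)}$. They asked whether the extension complexity can be *exactly* $N$ in dimension $N^{o(1)}$, as it is for the cross polytope in dimension $N/2$.

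Our first result (Theorem 3.4) is that this happens in dimension $O(\log^{12}N)$, for every large $N$, and that it happens for the integer hull of a monotone system. The system is of the simultaneous approximation type: one variable ranges over $N$ values and determines all the others. Its Hochbaum–Naor formulation has $N$ inequalities once the redundant ones are removed. No linear program saves even one of them. The proof rests on two facts.

- Monotone inequalities turn every function of an integer $x$ with a short period into an affine function of a few auxiliary variables.
- The residues of different integers modulo many primes form sets with small intersections. For such sets we show that the trivial rectangle covering of a certain quadratic slack matrix is optimal.

We then turn to the joint dependence on $m$ and $U$. For fixed $\varepsilon>0$, large $U$, and $m\ge U^\varepsilon$, we construct systems that require $\Omega(mU/\log U)$ inequalities (Theorem 4.2). In this range the Hochbaum–Naor formulation can thus be improved by at most a factor $O(\log U)$. The solutions of our systems form a *chain*, meaning that they are totally ordered componentwise. For all such systems we show that the logarithmic improvement is possible (Theorem 4.3), so their worst case is $\Theta(mU/\log U)$. For general lattices the logarithmic gap remains open.

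Finally, we consider small coefficients. If $a=b=1$ in every inequality, the system is totally unimodular and describes its own integer hull. We show that with $a,b\in\{1,2\}$, and $U$ a large power of two, polylogarithmically many inequalities can force extension complexity at least $U$ (Theorem 5.1).

## 2. Formulations of a monotone system.

In this section we fix the terminology and recall the two known facts that we need. Logarithms are to base $2$.

An *$(m,U)$-system* has at most $m$ variables and at most $m$ monotone inequalities with integer data. In addition it has bounds $0\le x_i\le U_i$, where the $U_i\le U$ are integers. By a *solution* we always mean an integer solution. A *formulation of size $r$* of a polytope $P$ is a real system of linear equations and $r$ linear inequalities, in any number of variables, whose feasible set projects onto $P$. The least such $r$ is denoted by $\operatorname{xc}(P)$. The extension complexity of a system is that of the convex hull of its solutions.

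The construction of [6, §3.2.1] can be written as follows. For $1\le v\le U_i$, let the variable $z_{i,v}$ stand for the statement $x_i\ge v$. Read $z_{i,v}$ as $1$ if $v\le0$ and as $0$ if $v>U_i$. Impose

$$x_i=\sum_{v=1}^{U_i}z_{i,v},\qquad z_{i,v+1}\le z_{i,v}\quad(0\le v\le U_i),$$

and, for each inequality $ax_i-bx_j\le c$,

$$z_{i,v}\le z_{j,\lceil (av-c)/b\rceil}\quad(0\le v\le U_i).$$

The constraints on $z$ are totally unimodular, and their integer points correspond one-to-one to the solutions. This is therefore a formulation, of size at most $2m(U+1)$. We call it the *closure formulation*.

DEFINITION 2.1. *A slack matrix of a finite set $Y\subset\mathbb R^n$ has rows indexed by some affine functions $\varphi$ that are nonnegative on $Y$, columns indexed by some points $y\in Y$, and entries $\varphi(y)$. A rectangle is the product of a set of rows and a set of columns. The covering number of a nonnegative matrix is the least number of rectangles whose union is the set of its positive entries.*

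LEMMA 2.2 [16], [5]. *If $|Y|\ge2$, then $\operatorname{xc}(\operatorname{conv}Y)$ is at least the covering number of any slack matrix of $Y$.*

We call $Y$ *incompressible* if $|Y|\ge 2$ and some slack matrix of $Y$ has covering number $|Y|$. Extension complexity never exceeds the number of vertices. Hence the hull of an incompressible set has exactly $|Y|$ vertices and extension complexity exactly $|Y|$.

## 3. Systems for which the closure formulation is optimal.

In this section we construct incompressible solution sets with few variables. The combinatorial argument is given in §3.1, and it is applied to monotone systems in §3.2.

### 3.1. Sets with small intersections.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $d\ge2$ be integers such that*

$$d\ge Ck^3\log^2d.\tag{1}$$

*Let $\mathcal F$ be a family of $d$-element subsets of a finite set $E$, any two of which share at most $k$ elements. Then the matrix*

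$$M(A,S)=(|A\cap S|-1)(|A\cap S|-2),\qquad A\subseteq E,\ S\in\mathcal F,$$

*has covering number $|\mathcal F|$.*

Notice that (1) does not involve the size of $\mathcal F$. Up to a factor of two, the entries of $M$ are slacks of Padberg's clique inequalities [10]. The related matrix $(|A\cap S|-1)^2$ is used in [5] and [7]. Having two roots matters here, because it lets an entry vanish with probability greater than $1/2$.

Let $A$ contain each element of $E$ independently with probability $p=3/(2d)$. A set $R$ is *missed* if $A\cap R=\emptyset$, and *caught* if $|A\cap R|\in\{1,2\}$. As $d\to\infty$ and $|R|/d\to1$, the probabilities of these events tend to $e^{-3/2}=0.223\ldots$ and $\frac{21}{8}e^{-3/2}=0.585\ldots$, respectively. Hence there is an absolute constant $0<\eta\le0.001$ such that, for large $d$ and $(1-\eta)d\le|R|\le d$,

$$0.22\le\Pr[R\text{ is missed}]\le0.23,\qquad \Pr[R\text{ is not caught}]\le0.42.\tag{2}$$

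Put $K=d^{2k+1}$ and $s=\lceil\log K\rceil+3$, so that $s\le7k\log d$. By taking $C$ large, we may assume that $d$ is as large as needed, that $k\le d^{1/3}$, and that

$$ks^2\le\eta d.\tag{3}$$

For $\mathcal B\subseteq\mathcal F$, define a random variable $Z(\mathcal B)$ as follows. It is $0$ if some member of $\mathcal B$ is caught. Otherwise it is the number of members of $\mathcal B$ that are missed. The next lemma says that its expectation is largest when $\mathcal B$ is a single set.

LEMMA 3.2. *For every $\mathcal B\subseteq\mathcal F$, we have $\mathbf E\,Z(\mathcal B)\le(1-p)^d$.*

*Proof.* The claim is immediate if $|\mathcal B|\le1$. For $|\mathcal B|\ge2$ we show that $\mathbf E\,Z(\mathcal B)\le0.21$, which suffices by (2).

We first reduce the size of $\mathcal B$ to at most $K$. A *sunflower* is a family in which all pairwise intersections are equal. We use the argument of Erdős and Rado [4]; simplifying a family by means of sunflowers is familiar from monotone circuit complexity [13], [1].

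We claim that any subfamily with more than $f(h)=h(dh)^k$ members contains a sunflower with $h+1$ members. This holds for all families of sets with sizes in $(k,d]$ and intersections of size at most $k$, by induction on $k$. For $k=0$ the sets are disjoint. For $k\ge1$, take a maximal subfamily of disjoint sets. If it has at most $h$ members, then its union has at most $dh$ elements and meets every set. Some element then lies in more than $h(dh)^{k-1}$ sets. Remove it from these sets and apply induction.

Suppose that $S$ belongs to a sunflower with $h+1$ members in $\mathcal B$. The difference $Z(\mathcal B)-Z(\mathcal B\setminus\{S\})$ is at most $1$. It is positive only if $S$ is missed and none of the other $h$ members $T$ of the sunflower is caught. The sets $T\setminus S$ are disjoint and have at least $d-k$ elements each. By (2),

$$\mathbf E\,Z(\mathcal B)\le\mathbf E\,Z(\mathcal B\setminus\{S\})+0.42^h.$$

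While $|\mathcal B|>K=f(d)$, delete a member in this way, using the $h\ge d$ for which $f(h)<|\mathcal B|\le f(h+1)$. Each $h$ is used at most $f(h+1)\le(h+1)^{2k+1}$ times. The total loss is thus at most

$$\sum_{h\ge d}(h+1)^{2h^{1/3}+1}\,0.42^h\le0.005$$

for large $d$. It remains to prove that $\mathbf E\,Z(\mathcal B)\le0.205$ when $2\le|\mathcal B|\le K$.

To *expose* an element is to reveal whether it belongs to $A$. A member of $\mathcal B$ is *alive* if none of its exposed elements belongs to $A$. Initially nothing is exposed.

PROCEDURE 3.1. *Perform the following round at most $s$ times.*

1. *If at most one member is alive, stop.*
2. *By a fixed rule, select $s$ alive members, or all of them if there are fewer than $s$.*
3. *Expose each unexposed element that lies in at least two of the members just selected. If none of these elements belongs to $A$, stop.*

A round exposes at most $ks^2/2$ elements. Given the past, the probability that step 3 fails to stop the procedure is therefore at most $pks^2/2\le0.001$.

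Each exposed element of a member $S$ lies in some other member that was selected. At most $s^2$ members are ever selected, so $S$ has at most $ks^2$ exposed elements. By (3), the estimates (2) apply to the unexposed part of $S$. Given the history of the procedure, the unexposed elements still belong to $A$ independently with probability $p$. There are three ways for the procedure to end.

*It stops in step 3.* Let $t\ge2$ be the number of members selected in the last round. They are still alive, and their unexposed parts are disjoint. Only alive members can be missed. If all alive members were selected, the conditional expectation of $Z(\mathcal B)$ is therefore at most

$$t\cdot0.23\cdot0.42^{t-1}\le2\cdot0.23\cdot0.42<0.2.$$

Otherwise $t=s$, and the conditional expectation is at most $K\cdot0.42^s\le1/8$. This case contributes at most $0.2$ to $\mathbf E\,Z(\mathcal B)$.

*It stops in step 1.* Then $Z(\mathcal B)\le1$. Since $|\mathcal B|\ge2$, the first round must have passed through step 3 without stopping. This case contributes at most $0.001$.

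*It completes $s$ rounds without stopping.* This has probability at most $0.001^s$, and $Z(\mathcal B)\le K\le2^s$. This case contributes at most $0.002$.

The three contributions add up to less than $0.205$. □

*Proof of Theorem 3.1.* One rectangle per column suffices. Conversely, let the positive entries be the union of $r$ rectangles, with column sets $\mathcal B_1,\dots,\mathcal B_r$. If $A$ misses $S$, then $M(A,S)=2$, so $(A,S)$ lies in some rectangle $i$. That rectangle contains no zero entry, so $A$ catches no member of $\mathcal B_i$. Consequently, for every $A$, the number of missed members of $\mathcal F$ is at most $\sum_iZ(\mathcal B_i)$. Taking expectations and using Lemma 3.2 gives

$$|\mathcal F|(1-p)^d\le r(1-p)^d.\qquad\square$$

### 3.2. Constructing the monotone system.

We obtain the family $\mathcal F$ from residues, an encoding that is classical in hardness proofs; see, e.g., [14].

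LEMMA 3.3. *Let $k$ and $d$ satisfy (1). Let $p_1,\dots,p_d$ be pairwise coprime integers, each at least $R\ge2$, and let $2\le N\le R^{k+1}$. Put $Q=\{p_ip_j:i<j\}$. Suppose that the vectors $y(x)$, $x=0,\dots,N-1$, have among their coordinates*

$$y_{q,c}(x)=\left\lfloor\frac{x+c}{q}\right\rfloor,\qquad q\in Q,\ 0\le c<q.\tag{4}$$

*Then these vectors are distinct and form an incompressible set.*

*Proof.* Let $S_x=\{(i,\,x\bmod p_i):1\le i\le d\}$. Two different integers that agree modulo $k+1$ of the $p_i$ differ by at least $R^{k+1}\ge N$. Hence the sets $S_0,\dots,S_{N-1}$ pairwise share at most $k<d$ elements. By Theorem 3.1, the matrix $M(A,S_x)$ has covering number $N$.

We show that it is a slack matrix. Write $y_{q,q}=y_{q,0}+1$. For $1\le c\le q$, the difference $y_{q,c}-y_{q,c-1}$ is $1$ if $q$ divides $x+c$, and $0$ otherwise. Thus, for $q\in Q$, every function of $x\bmod q$ is an affine function of $y(x)$.

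Fix $A$, and let $\chi_i(x)\in\{0,1\}$ indicate whether $(i,\,x\bmod p_i)\in A$. Then

$$M(A,S_x)=2-2\sum_i\chi_i(x)+2\sum_{i<j}\chi_i(x)\chi_j(x).\tag{5}$$

Each term is a function of $x\bmod q$ for some $q\in Q$. Every row of $M$ is therefore a nonnegative affine function of $y(x)$. The columns are distinct, and hence so are the vectors. □

THEOREM 3.4. *For every sufficiently large $N$ there is an $(m,N-1)$-system with $m=O(\log^{12}N)$ whose solutions form an incompressible chain of $N$ points. Its integer hull has $N$ vertices and extension complexity exactly $N$.*

*Proof.* Let

$$d=\left\lceil\frac{8C\log^3N}{\log\log N}\right\rceil,\qquad k=\left\lceil\frac{\log N}{\log d}\right\rceil .$$

For large $N$ we have $k\le2\log N/\log d$ and $\log d\ge\log\log N$, so (1) holds. Let $p_1,\dots,p_d$ be the first $d$ primes greater than $d$. They are $O(d\log d)$, and $d^{k+1}\ge N$. With $Q$ as in Lemma 3.3, consider the system

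$$0\le x+c-q\,y_{q,c}\le q-1,\qquad q\in Q,\ 0\le c<q,\tag{6}$$

where all variables lie between $0$ and $N-1$. It has $O(d^4\log^2d)=O(\log^{12}N)$ variables and inequalities. Each value of $x$ extends to exactly one solution, given by (4), and these solutions increase with $x$. Lemma 3.3 applies with $R=d$. □

REMARK 3.1. The vectors $z$ that correspond to the solutions of (6) are incidence vectors of $N$ strictly nested sets, so they are affinely independent. The polytope of the closure formulation is thus a simplex with $N$ facets. By Theorem 3.4, it is a smallest possible extension of the integer hull.

REMARK 3.2. By (5), $M$ is also a slack matrix of the $N$ vectors that record the truth values of $x\equiv c\pmod q$, for $q\in Q$ and $0\le c<q$. Hence the question of [8] has a positive answer even for $0/1$ polytopes of dimension $O(\log^{12}N)$.

## 4. The dependence on the number of inequalities.

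System (6) has about $U$ solutions, whereas the upper bound is $O(mU)$. In this section we account for the factor $m$. We join systems in series in §4.1, prove the lower bound in §4.2, and prove the matching upper bound for chains in §4.3.

### 4.1. Joining systems in series.

LEMMA 4.1. *Suppose that the solutions of an $(m_0,U)$-system form an incompressible chain of $N$ points whose bottom is $0$. Then for every $t\ge1$ there is a $(t(m_0+2),U)$-system whose solutions form an incompressible chain of $tN$ points.*

*Proof.* Let $T$ be the top of the chain. Choose a variable $f$ that increases in the first step of the chain, and a variable $g$ that increases in the last step, to the value $G$. Then $f=0$ only at the bottom, and $g\ge G$ only at the top.

Take $t$ copies $y^{(1)},\dots,y^{(t)}$ of the system. Add variables $\xi_1,\dots,\xi_{t-1}\in\{0,1\}$ and the inequalities

$$G\xi_j\le g^{(j)},\qquad f^{(j+1)}\le U\xi_j\qquad(1\le j<t).$$

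Thus $\xi_j=1$ puts copy $j$ at its top, and $\xi_j=0$ puts copy $j+1$ at its bottom. Since $T\ne0$, the $\xi_j$ are nonincreasing. With $\xi_0=1$ and $\xi_t=0$, each solution has a unique *active* index $j$ such that $\xi_{j-1}=1$ and $\xi_j=0$. Earlier copies equal $T$, later copies equal $0$, and copy $j$ is an arbitrary solution. So the solutions form a chain of $tN$ points.

Let $M$ be a slack matrix of the given system with covering number $N$, and let $\varphi$ be one of its rows. The affine function

$$\varphi(y^{(j)})-\varphi(T)\,\xi_j-\varphi(0)\,(1-\xi_{j-1})$$

equals $\varphi(y^{(j)})$ when $j$ is active, and vanishes on all other solutions. Hence the block diagonal matrix with $t$ copies of $M$ is a slack matrix of the new system. A rectangle of positive entries lies within one block, so the covering number is $tN$. □

Applied to (6), the lemma gives the lower bound $\Omega(mU/\log^{12}U)$ whenever $U$ is large and $m$ exceeds a suitable constant multiple of $\log^{12}U$.

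### 4.2. A lower bound within a logarithmic factor.

The loss in (6) arises because only $x$ uses the full range. We now remove $x$ and let many variables of comparable range keep track of it.

A *clock of order $q$* consists of integer variables $y_{q,0},\dots,y_{q,q-1}$ subject to

$$y_{q,0}\le y_{q,1}\le\dots\le y_{q,q-1}\le y_{q,0}+1.$$

In a solution, the last $j$ variables equal $y_{q,0}+1$ for some $0\le j<q$, and the others equal $y_{q,0}$. Equivalently, $y_{q,c}=\lfloor(x+c)/q\rfloor$ for all $c$, where $x=\sum_cy_{q,c}$. We call $x$ the *reading* of the clock.

Two clocks of orders $q$ and $hq$ are *coupled* by the $2hq$ monotone inequalities

$$0\le y_{q,c}+e-h\,y_{hq,\,c+qe}\le h-1,\qquad 0\le c<q,\ 0\le e<h.$$

These hold if and only if the two readings agree, because

$$\left\lfloor\frac{\lfloor(x+c)/q\rfloor+e}{h}\right\rfloor=\left\lfloor\frac{x+c+qe}{hq}\right\rfloor .$$

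THEOREM 4.2. *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $U$ and all $m\ge U^\varepsilon$, some $(m,U)$-system has extension complexity at least $c_\varepsilon\,mU/\log U$. Its solutions form a chain.*

*Proof.* Implied constants in this proof may depend on $\varepsilon$. Let $k=\lceil3/\varepsilon\rceil+1$, and fix $d$ satisfying (1). Put

$$R=\lceil U^{\varepsilon/3}\rceil,\qquad N=UR^2\le R^{k+1}.$$

Let $\rho$ be the $d$th prime. For $i\le d$, let $p_i$ be the least power of the $i$th prime that is at least $R$. Every element of $Q=\{p_ip_j:i<j\}$ then lies in the interval $I=[R^2,\rho^2R^2]$.

We claim that any $q,q'\in Q$ are joined by a sequence of $O(\log U)$ integers in $I$, each obtained from the previous one by multiplying or dividing by a prime at most $\rho$. Write $q'/q=u/v$ in lowest terms, so that $v$ divides $q$. Start at $q$ and use up the prime factors of $u$ and $v$ one at a time. Divide by a remaining factor of $v$ if this can be done without falling below $R^2$. Otherwise multiply by a remaining factor of $u$.

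The process cannot get stuck: once $u$ is used up, every division gives at least $q'\ge R^2$. A multiplication takes place only if $v$ is used up or the current value is below $\rho R^2$. The result is at most $q'$ in the first case and below $\rho^2R^2$ in the second. There are at most $\log(uv)=O(\log U)$ steps, which proves the claim.

Join $p_1p_2$ to every other element of $Q$ by such a sequence. Introduce a clock for each order that occurs, and couple the clocks of consecutive terms. All clocks then have a common reading $x$. The bounds

$$0\le y_{q,c}\le\left\lfloor\frac{N-1+c}{q}\right\rfloor$$

say precisely that $0\le x\le N-1$. Since every order is at least $R^2$, these upper bounds are at most $U$.

We have obtained an $(m_0,U)$-system with $m_0=O(R^2\log U)$. Its solutions form a chain of $N$ points with bottom $0$, and the chain is incompressible by Lemma 3.3. For large $U$ we have $m_0+2\le U^\varepsilon\le m$. Lemma 4.1 with $t=\lfloor m/(m_0+2)\rfloor$ gives an $(m,U)$-system of extension complexity

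$$tN\ge\frac{m\,UR^2}{2(m_0+2)}=\Omega\!\left(\frac{mU}{\log U}\right).\qquad\square$$

### 4.3. A smaller formulation for chains.

The logarithm in Theorem 4.2 cannot be removed for chains. The reason is that short stretches of a chain come in few shapes, and a formulation needs to describe each shape only once. This combines the tabulation idea of Arlazarov et al. [2] with Balas's formulation of a union of polytopes [3].

THEOREM 4.3. *If $U\ge2$ and the solutions of an $(m,U)$-system form a chain, then its extension complexity is $O(mU/\log U)$.*

*Proof.* Let $w=\lfloor(\log U)/26\rfloor$. If $w=0$, the closure formulation suffices, so assume $w\ge1$.

Consider the graph in which two variables are adjacent if they share an inequality. Replace each variable that occurs in several inequalities by a path of copies, one per occurrence, with consecutive copies constrained to be equal. The solutions still form a chain, and their hull is affinely isomorphic to the original one. There are now $n\le3m$ variables, and the graph has maximum degree $3$.

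Let the solutions be $x^0<\dots<x^L$. We claim that for $i<j$ the support of $x^j-x^i$ induces a connected subgraph. Otherwise it splits into two nonempty parts with no edge between them. Change $x^i$ to $x^j$ on one part only. Each inequality then sees either the values of $x^i$ or those of $x^j$, so the result is a solution. The two parts give incomparable solutions, a contradiction.

Call $x^j-x^{j-1}$ a *step*, and the sum of its coordinates its *weight*. By the claim, each step has connected support, and the supports of consecutive steps intersect or are adjacent. A walk can tour the support of a step of weight $h$ and then enter the support of the next step in at most $3h$ moves.

A run of consecutive steps of total weight at most $w$ is therefore determined by a starting vertex and a word of length at most $5w$ in five letters. Three letters denote moves, one denotes an increment of the current variable, and one marks the end of a step. Hence at most $n6^{5w}\le n\sqrt U$ different sequences of steps occur as such runs.

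Cut the steps into *blocks* greedily. At each stage take the longest run of total weight at most $w$, or a single step if the next step is heavier than $w$. Two consecutive blocks together weigh more than $w$, and the total weight is at most $nU$. So there are at most $2nU/w+1$ blocks.

A block leading from $x^i$ to $x^j$ has *origin* $x^i$ and *shape* $\{x^l-x^i:i\le l<j\}$. We also count $x^L$ as an origin with shape $\{0\}$. There are at most $n\sqrt U+1$ shapes, each with at most $w$ points. If $B_\sigma$ denotes the set of origins with shape $\sigma$, then the solution set is $\bigcup_\sigma(B_\sigma+\sigma)$. Since $\operatorname{conv}(B_\sigma+\sigma)=\operatorname{conv}B_\sigma+\operatorname{conv}\sigma$, its hull is described by

$$x=\sum_\sigma\Big(\sum_{b\in B_\sigma}\lambda_b\,b+\sum_{u\in\sigma}\mu_{\sigma,u}\,u\Big),\qquad \lambda,\mu\ge0,$$

$$\sum_b\lambda_b=1,\qquad\sum_{b\in B_\sigma}\lambda_b=\sum_{u\in\sigma}\mu_{\sigma,u}\quad\text{for every }\sigma.$$

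This formulation has size at most $2nU/w+2+(n\sqrt U+1)w=O(mU/\log U)$. □

## 5. Coefficients one and two.

The systems above use many different primes. In this section we show that the prime $2$ suffices to force linear dependence on $U$. As in the reductions of [5] and [16], the hard polytope appears as a projection of a face. On this face a truth value $\beta$ is stored as the integer $x+\beta$, which is nondecreasing in $x$ however $\beta$ depends on $x$.

THEOREM 5.1. *For every sufficiently large power of two $U$ there is an $(m,U)$-system with $m=(\log U)^{O(1)}$ and extension complexity at least $U$, in which every two-variable inequality $ax_i-bx_j\le c$ has $a,b\in\{1,2\}$ and $c\in\{-1,0,1\}$.*

*Proof.* We start with one variable, $0\le x\le U-1$, and add variables with bounds $0$ and $U$. We also maintain an affine function $\psi$, initially zero, with the following property.

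INVARIANT 5.1. *The function $\psi$ is nonnegative on all solutions. For each $x\in\{0,\dots,U-1\}$ exactly one solution has $\psi=0$.*

Call these $U$ solutions *canonical*. A function of $x$ is *available* if it is the value of some variable on the canonical solutions.

We will use the following observation. Suppose that an affine function $\varphi$ is nonnegative on the solutions with $\psi=0$. There are finitely many solutions, so for large $\Lambda$ the function $\varphi+\Lambda\psi$ is positive on all the remaining ones.

Two operations preserve the invariant. Each adds $O(1)$ variables and inequalities of the permitted form.

(a) If $g$ is available, then each of $g+1$, $2g$, and $\lfloor g/2\rfloor$ can be made available, provided that its values are at most $U$. Add a variable $u$ with $u=g+1$, with $u=2g$, or with $0\le g-2u\le1$, respectively.

(b) Suppose that $g_1,h_1,g_2,h_2$ are available, and that $\min(g_1,h_1)+\min(g_2,h_2)$ equals an affine expression $\alpha$ in available functions. Then both minima can be made available. Add variables $u_i$ with $u_i\le g_i$ and $u_i\le h_i$, for $i=1,2$. On solutions with $\psi=0$, the function $\varphi=\alpha-u_1-u_2$ is nonnegative, and it vanishes exactly when $u_1$ and $u_2$ are the two minima. Replace $\psi$ by $\varphi+\Lambda\psi$. The same holds for maxima, with the inequalities and the sign of $\varphi$ reversed.

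Say that a $0/1$-valued function $\beta$ of $x$ is *represented* if $x+\beta$ and $x+1-\beta$ are both available.

We first represent the $i$th binary digit $\beta$ of $x$. By (a) we make $f=\lfloor x/2^i\rfloor$ available, and then

$$g=2^{i+1}\left\lfloor\frac{f+1}{2}\right\rfloor=2^i(f+\beta),\qquad g'=2^i\left(2\left\lfloor\frac f2\right\rfloor+1\right)=2^i(f+1-\beta).$$

All intermediate values are at most $U$. Since $2^if\le x<2^i(f+1)$, the functions

$$v=\min(g,x+1),\qquad v'=\min(g',x+1)$$

have sum $2^if+x+1$. By (b) they can be made available. Next,

$$\max(v,x)=x+\beta,\qquad\max(v',x)=x+1-\beta$$

have sum $2x+1$, so a second use of (b) represents $\beta$. All the digits together take $O(\log^2U)$ operations.

The negation of a represented function is represented. If $\beta$ and $\gamma$ are represented, then

$$\min(x+\beta,\,x+\gamma)+\min(x+\beta,\,x+1-\gamma)=2x+\beta,$$

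$$\max(x+1-\beta,\,x+1-\gamma)+\max(x+1-\beta,\,x+\gamma)=2x+2-\beta.$$

The first terms on the left are $x+\beta\gamma$ and $x+1-\beta\gamma$. Two uses of (b) therefore represent the conjunction $\beta\gamma$. It follows that all gates of a Boolean circuit of size $s$ on the digits of $x$ can be represented with $O(s+\log^2U)$ variables and inequalities.

Now take $Q$ and $M$ from the proof of Theorem 3.4, with $N=U$. The tests $x\equiv c\pmod q$, for all $q\in Q$ and $0\le c<q$, are computed by a circuit of size $(\log U)^{O(1)}$. Represent them all. By (5), each row of $M$ agrees on the canonical solutions with an affine function of the variables. Adding a large multiple of $\psi$ makes this function nonnegative on all solutions and does not change its canonical values. Thus $M$ is a slack matrix of the solution set. Its covering number is $U$, and Lemma 2.2 completes the proof. □
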